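# Alternating Least-Squares for CCA with Block Size One

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating least-squares (ALS) computes the top-$k$ subspaces of canonical correlation analysis (CCA) by repeatedly solving least-squares problems with a block of right-hand sides. Xu and Li reduced the block size from $2k$ to $k$. We show that when the top $k$ correlations are distinct, the block size can be one, and each problem need only be solved to constant relative accuracy, by any solver. The idea is to feed the solver's residuals back through a filter that cancels their effect at several spectral shifts at once. This gives **single-vector alternating least-squares**, which converges from a random start, and **refined alternating least-squares**, which then reaches error $\epsilon$ with $(5+o(1))(k+\gamma^{-1/2})\log(1/\epsilon)$ solves, where $\gamma$ is the relative gap. Existing accelerated bounds have the product $k\gamma^{-1/2}$ in place of this sum. A lower bound for randomized algorithms shows that the sum is optimal, and that the product is unavoidable when the top $k$ correlations coincide.

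## 1 Introduction

Canonical correlation analysis looks for the directions in which two views of the same data are most correlated. For data matrices $X\in\mathbb R^{d_x\times n}$ and $Y\in\mathbb R^{d_y\times n}$ and regularization parameters $r_x,r_y\ge0$, let

$$C_{xy}=\tfrac1nXY^\top,\qquad C_{xx}=\tfrac1nXX^\top+r_xI\succ0,\qquad C_{yy}=\tfrac1nYY^\top+r_yI\succ0 .$$

The canonical correlations $1\ge\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $C=C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$. If $P,Q$ hold its top $k$ left and right singular vectors, the canonical subspaces are $(U,V)=(C_{xx}^{-1/2}P,\,C_{yy}^{-1/2}Q)$. We write

$$A=\begin{pmatrix}0&C_{xy}\\ C_{xy}^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}C_{xx}&0\\0&C_{yy}\end{pmatrix},\qquad d=d_x+d_y,$$

and let $\kappa$ bound the condition number of $B$.

ALS replaces products with $B^{-1}$ by approximate least-squares. We measure its cost in *solves*. One solve reduces the error of one least-squares problem per view, with a single right-hand side, by a fixed constant factor. The block method of Ge et al. [6] carries $2k$ columns. Xu and Li [19] asked whether $k$ columns suffice, and their truly alternating least-squares (TALS) shows that they do. Since the answer has $k$ columns, this may look like the end of the matter. We ask:

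*Must ALS carry one column per canonical pair, or can one sequence of inexact solves converge to all $k$ pairs at the accelerated rate?*

A block step can always be executed column by column, so the question concerns the total number of solves. With exact products, one Krylov sequence does contain many eigenvectors [9]. But they are separated by cancellation, which solver errors spoil. Making every product accurate to $\epsilon$ costs an extra factor $\log(1/\epsilon)$ and forfeits linear convergence.

We show that one sequence suffices if $\sigma_1,\dots,\sigma_k$ are distinct. The error of a solve is unknown, but its residual can be computed and added to later right-hand sides. With suitable weights, all errors cancel in prescribed weighted sums of the iterates, and each such sum solves a different shifted system. We use this in *single-vector alternating least-squares (SALS)*, which converges globally, and in *refined alternating least-squares (RALS)*, which attains the optimal linear rate. For a relative gap $\gamma$ between $\sigma_k$ and $\sigma_{k+1}$, the leading terms as $\epsilon\to0$ compare as follows.

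| Method | Solves per unit of $\log(1/\epsilon)$ |
|---|---|
| CCALin [6], TALS [19] | $\tilde O(k/\gamma)$ |
| Accelerated methods [2, 8, 20] | $\tilde O(k/\sqrt\gamma)$ |
| SALS followed by RALS | $5(k+1/\sqrt\gamma)$ |

Thus, for $k\le\gamma^{-1/2}$, each further digit of all $k$ pairs costs no more than a digit of one pair with the same gap, up to a constant.

Section 2 reviews earlier work. Sections 3 and 4 present SALS and RALS, Section 5 gives the lower bound, and Section 6 discusses limitations. All proofs are in the supplementary material.

## 2 Related Work

We consider the off-line setting. Inexact ALS was analyzed in [18] for $k=1$ and in [6, 19] for blocks. Square-root dependence on the gap was obtained by shift-and-invert with deflation [2] and by momentum [8, 20]. Aguié, Even and Massoulié [1] recently gave sharp noise conditions for the accelerated power method. These top-$k$ methods process at least $k$ vectors, together or in turn, and require an inner accuracy that tightens with the gap. Shift-and-invert with stochastic solvers [2, 18] also has running times in which the gap interacts with $n$. Those are not counts of solves and are incomparable with ours.

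The closest work on block size is that of Meyer, Musco and Musco [9]. They show that single-vector Krylov methods give rank-$k$ approximations with only logarithmic dependence on the gaps between leading singular values. Theorem 2 below has the shape of their bound, but needs only constant-accuracy solves.

Shifted linear systems share a Krylov space when products are exact, and Osborn [11] merges different right-hand sides by interpolation. General preconditioning destroys this sharing [3, 17]. Theorem 1 shows how to retain it with a rough inner solver.

Several tools are borrowed. Error feedback through a filter with prescribed zeros is the noise shaping of sigma-delta quantization [4, 13]. Generating functions for iterative solvers appear in [10], and control-theoretic analysis of inexact momentum methods in [7]. Extracting eigenvectors from resolvents of one vector follows [12], and the outer step of RALS is a Newton correction of Jacobi–Davidson type [16].

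Randomized lower bounds are known for linear systems with one right-hand side [5, 14] and for principal components from a cold start [15]. Ours concerns the linear rate for CCA from an arbitrarily good start, with the leading correlations prescribed.

## 3 Single-Vector Alternating Least-Squares (SALS)

Given $g=(g_x;g_y)\in\mathbb R^d$, a solve returns $z=(\phi;\psi)=\mathrm{LS}(g)$, where

$$\phi\approx\arg\min_\phi\ \tfrac1{2n}\|X^\top\phi\|^2+\tfrac{r_x}2\|\phi\|^2-g_x^\top\phi$$

and $\psi$ is defined likewise from $Y$. We require only that, conditionally on the past,

$$\mathbb E\|z-B^{-1}g\|_B^2\le 34^{-2}\,\|B^{-1}g\|_B^2, \tag{1}$$

where $\|v\|_B^2=v^\top Bv$. The error may be biased or adversarial. Started at zero, accelerated gradient descent achieves (1) in $O(\sqrt\kappa)$ steps, and SVRG does so in a constant number of epochs of the standard length.

We first treat shifted systems. Let $A'$ be symmetric with $-\lambda B\preceq A'\preceq\lambda B$, where $\lambda>0$. Given distinct shifts $\lambda_1,\dots,\lambda_m\in[\lambda+\Delta,\lambda+4\Delta]$ with $\Delta>0$, we want

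$$y_i=(\lambda_iB-A')^{-1}r_i,\qquad i=1,\dots,m .$$

Put $K=\frac12(B-A'/\lambda)$, so that $0\preceq K\preceq B$, and define

$$\tau=\frac{\Delta}{2\lambda},\quad \tau_i=\frac{\lambda_i-\lambda}{2\lambda},\quad \alpha=\min\Big\{1,\frac1{16m^2\tau}\Big\},\quad u_i=\sqrt{\frac{\alpha\tau_i}{1+\alpha\tau_i}},\quad w_i=1-u_i .$$

Let $b_i(w)=(w_i-w)/(1-w_iw)$. If all $r_i$ are equal, set $r(w)=r_1$. Otherwise set $r(w)=\sum_ir_i\prod_{j\ne i}b_j(w)/b_j(w_i)$. In both cases $r(w_i)=r_i$. Define vectors $f_t$ and scalars $\nu_t$ by

$$\sum_{t\ge0}f_tw^t=(1-w)^3r(w),\qquad \sum_{t\ge0}\nu_tw^t=\nu(w)=(1-w)^3\prod_{i=1}^m\frac{b_i(w)}{w_i}. \tag{2}$$

---
**Algorithm 1** Shifted systems with residual feedback

1. **Input:** $A',\lambda,\Delta$, shifts $\lambda_i$, right-hand sides $r_i$, and $T$. Set $z_{-1}=z_{-2}=0$.
2. **For** $t=0,\dots,T-1$:
   - $g_t=(B-\alpha K)(2z_{t-1}-z_{t-2})+f_t+\sum_{j=1}^t\nu_je_{t-j}$,
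   - $z_t=\mathrm{LS}(g_t)$,
   - $e_t=Bz_t-g_t$.
3. **Output:** $\hat y_i=\dfrac1{u_i(\lambda_i-\lambda)}\sum_{t<T}w_i^tz_t$ for $i=1,\dots,m$.
---

Each iteration makes one solve, whatever the value of $m$. The functions in (2) are rational of degree $O(m)$, so the sums can be maintained with $O(m)$ stored vectors.

The two factors of $\nu$ have different jobs. The zeros $w_i$ remove the solver's errors from the outputs. The triple zero at $1$ stops the momentum from amplifying those errors, which is why the accuracy in (1) is independent of the gap.

**Theorem 1** *Let $q=\sqrt{2\lambda/\Delta}+5m$ and $R=\max_{|w|\le1}\|r(w)\|_{B^{-1}}$. With probability at least $1-p$, Algorithm 1 satisfies*

$$\max_i\|\hat y_i-y_i\|_B\le\frac{16\,q^{3/2}R}{\Delta\sqrt p}\,e^{-T/q}. \tag{3}$$

*If the shifts are at least $\eta\Delta$ apart, then $R\le m(32/\eta)^{m-1}\max_i\|r_i\|_{B^{-1}}$.*

We now return to CCA. Assume that we know $\bar\sigma>0$, $\gamma\in(0,1]$ and $\delta\in(0,\gamma\bar\sigma]$ such that

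$$\sigma_{k+1}\le\bar\sigma,\qquad \sigma_k\ge(1+\gamma)\bar\sigma,\qquad \sigma_i-\sigma_{i+1}\ge\delta\quad(i<k). \tag{4}$$

Knowing $\bar\sigma$ corresponds to knowing the momentum parameter in [1, 8]. As in [19], the error $\theta$ of a pair $(\Phi,\Psi)$ is the larger of its largest principal angles to $U$ and $V$, in the metrics $C_{xx}$ and $C_{yy}$.

Given a matrix $C'_{xy}$ and one subspace per view, choose bases $\Phi,\Psi$, orthonormal in these metrics, such that $\Phi^\top C'_{xy}\Psi$ is diagonal with entries $\hat\sigma_1\ge\hat\sigma_2\ge\cdots\ge0$. The $(\hat\sigma_i,\phi_i,\psi_i)$ are the *Ritz triplets*. To *deflate* a triplet is to subtract $\hat\sigma_iC_{xx}\phi_i\psi_i^\top C_{yy}$ from $C'_{xy}$, in factored form. From now on, $A'$ denotes $A$ with $C'_{xy}$ in place of $C_{xy}$.

---
**Algorithm 2** SALS-CCA

1. **Input:** $X,Y,\bar\sigma,\gamma,m$. Set $C'_{xy}=C_{xy}$, $\Delta_0=\gamma\bar\sigma/2$ and $S=\lceil\log_2(1/\Delta_0)\rceil$.
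2. **For** $\Delta=2^S\Delta_0,\,2^{S-1}\Delta_0,\dots,\Delta_0$:
   - Draw $r\sim N(0,I_d)$. Set $\lambda=\bar\sigma+4\Delta$ and $\lambda_l=\lambda+(1+l/m)\Delta$ for $l=1,\dots,m$.
   - Run Algorithm 1 with all right-hand sides equal to $r$ and $T=\lceil6mq\rceil$.
   - Compute the Ritz triplets of $C'_{xy}$ on the spans of the $x$-parts and the $y$-parts of the outputs.
   - Accept and deflate those with $\hat\sigma_i\ge\bar\sigma+\Delta$.
3. **Output:** the spans of the accepted vectors in each view.
---

**Theorem 2** *Assume (4), let $\epsilon,p\in(0,1)$, and put $L=\log\frac{d\kappa}{\epsilon p}+k\log\frac1\delta$. Take $m=\lceil cL\rceil$ for a sufficiently large absolute constant $c$. With probability at least $1-p$, SALS-CCA returns $k$-dimensional subspaces with $\tan\theta\le\epsilon$. The number of solves is*

$$O\Big(\frac L{\sqrt\gamma}+L^2\log\frac1\delta\Big).$$

In the gap-dependent term, $k$ no longer multiplies $\log(d/\epsilon)$. For small gaps there is a gain even at moderate precision. If $\kappa,1/\epsilon,1/\delta,1/p$ are polynomial in $d$, the bound is $O(k\gamma^{-1/2}\log d+k^2\log^3d)$. An inexact power method whose early inner errors must be below the initial overlap, as in [8], pays $\log^2d$ in the first term.

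## 4 Refined Alternating Least-Squares (RALS)

SALS spreads many shifts over an interval because it does not know where the correlations lie. This causes the $L^2$ term. Once rough estimates are available, one shift per pair is enough.

---
**Algorithm 3** RALS-CCA

1. **Input:** $X,Y,\bar\sigma,\gamma,\delta,\epsilon,p$ and a start $(\Phi,\Psi)$. Set $s=\delta^2/64$, $\lambda=(1+\gamma/3)\bar\sigma$ and $J=\lceil\log_2\log_2(4/\epsilon)\rceil$.
2. **While** $s>\epsilon/2$:
   - Set $s'=\max\{32s^2/\delta^2,\ \epsilon/2\}$.
   - Compute the $k$ Ritz triplets of $C_{xy}$ on $(\Phi,\Psi)$. Deflate them from $C_{xy}$ to obtain $A'$, and set $r_i=A'(\phi_i;\psi_i)$.
   - For each $\Delta=4^l\gamma\bar\sigma/2$, $l\ge0$, form the group $\{i:\hat\sigma_i-\lambda\in[\Delta,4\Delta)\}$.
   - Run Algorithm 1 on each nonempty group with shifts $\hat\sigma_i$. Use the least $T$ for which (3), with failure probability $p/(kJ)$, is at most $s'/(4\sqrt k)$.
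   - Add $\hat y_i$ to $(\phi_i;\psi_i)$ for each $i$, and set $s=s'$.
3. **Output:** the spans of $\Phi$ and $\Psi$.
---

**Theorem 3** *Assume (4), let $\epsilon,p\in(0,1)$, and suppose that the start has $\sin\theta\le\delta^2/64$. With probability at least $1-p$, RALS-CCA reaches $\tan\theta\le\epsilon$ using at most*

$$5\Big(k+\frac1{\sqrt\gamma}\Big)\Big(\log\frac1\epsilon+O\Big(Jk\log\frac1\delta+J\log\frac Jp\Big)\Big)$$

*solves. If the last condition in (4) is weakened to $\sigma_i-\sigma_{i+\mu}\ge\delta$ for $i\le k-\mu$, then splitting each group by $i\bmod\mu$ gives the same bound with $k+\mu/\sqrt\gamma$ in place of $k+1/\sqrt\gamma$.*

SALS supplies the start at a cost independent of $\epsilon$, and $J=O(\log\log(4/\epsilon))$. The combined method is therefore globally convergent and uses at most $(5+o(1))(k+\gamma^{-1/2})\log(1/\epsilon)$ solves as $\epsilon\to0$. Besides its solve, an iteration of Algorithm 1 within RALS takes $O(1)$ matrix–vector products with the data and $O(kd)$ other operations.

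## 5 Lower Bound

We now allow any randomized algorithm that accesses the data through adaptively chosen products of $X,X^\top,Y,Y^\top$ with vectors.

**Theorem 4** *Fix $\kappa\ge2$, $\theta_0\in(0,\pi/2)$ and $1\ge\sigma_1\ge\dots\ge\sigma_k>\sigma_{k+1}>0$. Let $\gamma=\min\{1,\sigma_k/\sigma_{k+1}-1\}$, and let $\mu$ be the multiplicity of $\sigma_k$. Consider all instances, of any dimensions, with these leading correlations, $r_x=r_y=0$, and condition number at most $\kappa$. Suppose that on each of them an algorithm, given these parameters and any start with $\theta\le\theta_0$, reaches $\tan\theta\le\epsilon$ with probability at least $2/3$ using at most $N(\epsilon)$ products. Then, for an absolute constant $c>0$,*

$$\liminf_{\epsilon\to0}\frac{N(\epsilon)}{\log(1/\epsilon)}\ge c\sqrt\kappa\Big(k+\frac\mu{\sqrt\gamma}\Big).$$

A solve costs $O(\sqrt\kappa)$ products, so Theorems 3 and 4 match. For every choice of distinct leading correlations, the optimal number of products per unit of $\log(1/\epsilon)$ is

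$$\Theta\big(\sqrt\kappa\,(k+\gamma^{-1/2})\big).$$

When $\sigma_1=\dots=\sigma_k$, it is $\Theta(k\sqrt{\kappa/\gamma})$.

## 6 Discussion

At high precision, the block size that ALS needs is governed by the multiplicities of the correlations rather than by their number. Distinct pairs can share one sequence of constant-accuracy solves, and each adds only a constant number of solves per digit.

The results have limits. The full gain appears only when $\log(1/\epsilon)$ dominates the overhead $Jk\log(1/\delta)$, and we do not claim that this overhead is optimal. The algorithms need the parameters in (4). We count single-vector operations, whereas block operations are often cheaper per column in practice. Arithmetic outside the solver is assumed exact. The interpolation weights can be exponentially large in $k$, so a rounding analysis is needed before practical use, and we report no experiments. A version without spectral parameters, in the spirit of the adaptive method of [19], remains open.

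# Supplementary Material

**Notations** Matrix norms are spectral unless marked $F$, and logarithms are natural unless a base is shown. The proofs of Theorems 1–3 use whitened coordinates: iterates are multiplied by $B^{1/2}$, and right-hand sides and residuals by $B^{-1/2}$. Then $B=I$, $(U,V)=(P,Q)$, and the cross-covariance is

$$C=P\Sigma Q^\top+C_\perp,\qquad P^\top C_\perp=0,\quad C_\perp Q=0,\quad \|C_\perp\|=\sigma_{k+1},$$

where $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$. We write $C'$ for the whitened $C'_{xy}$. The eigenvalues of $A'$ are plus and minus the singular values of $C'$, together with zeros. Note that (4) gives $\delta\le\min\{1/2,\gamma\}$.

**Proof of Theorem 1** Since $\tau_i\in[\tau,4\tau]$, the choice of $\alpha$ gives

$$u_i\le\sqrt{4\alpha\tau}\le\frac1{2m},\qquad \frac1{u_i}\le\sqrt{1+\frac1{\alpha\tau}}\le q. \tag{5}$$

Hence $\prod_iw_i\ge1/2$. Each $|b_i|$ is at most $1$ on the unit disc, so $\beta(w)=\prod_ib_i(w)/w_i$ is bounded by $2$ there.

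For the analysis, continue the iteration beyond $T$ with exact solves, so that $e_t=0$ for $t\ge T$. Let $z(w)=\sum_tz_tw^t$, $e(w)=\sum_te_tw^t$ and $u=1-w$. Since $z_t=g_t+e_t$ and $\nu_0=1$, we have the identity of formal power series

$$M(w)z(w)=u^3\big(r(w)+\beta(w)e(w)\big),\qquad M(w)=u^2I+(1-u^2)\alpha K. \tag{6}$$

*Stability.* If $|w|<1$, then $\operatorname{Re}u>|u|^2/2$ and $\operatorname{Re}(1/u)>1/2\ge|u|^2/8$. Every eigenvalue $h$ of $\alpha K$ lies in $[0,1]$, so

$$\operatorname{Re}\frac{u^2+(1-u^2)h}{u}=h\operatorname{Re}\frac1u+(1-h)\operatorname{Re}u\ge\frac{|u|^2}8 .$$

Thus $u^3M(w)^{-1}$ is analytic in the open disc with norm at most $8$. Since $e(w)$ is a polynomial, $z(w)$ is bounded and analytic there, and (6) holds pointwise.

For a random sequence $v$, put $\|v\|_*^2=\mathbb E\sum_t\|v_t\|^2$. Induction on $t$ using (1) shows that $\|e\|_*<\infty$. Parseval's identity and (6) give

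$$\|z\|_*\le8R+16\|e\|_* .$$

By (1), $34\|e\|_*\le\|g\|_*\le\|z\|_*+\|e\|_*$, so $\|e\|_*\le\|z\|_*/33$. Hence $\|z\|_*\le16R$. By Markov's inequality, with probability at least $1-p$,

$$\Big(\sum_t\|z_t\|^2\Big)^{1/2}\le\frac{16R}{\sqrt p}. \tag{7}$$

*Cancellation.* We have $\beta(w_i)=0$ and $\alpha(1-u_i^2)=u_i^2/\tau_i$. Therefore

$$M(w_i)=\frac{u_i^2}{\tau_i}(K+\tau_iI)=\frac{u_i^2}{\lambda_i-\lambda}(\lambda_iI-A').$$

Evaluating (6) at $w_i$ gives $z(w_i)=u_i(\lambda_i-\lambda)y_i$, whatever errors the solver made. By Cauchy–Schwarz,

$$\|\hat y_i-y_i\|=\frac{\|\sum_{t\ge T}w_i^tz_t\|}{u_i(\lambda_i-\lambda)}\le\frac{w_i^T}{u_i\Delta\sqrt{1-w_i^2}}\Big(\sum_t\|z_t\|^2\Big)^{1/2}.$$

Now (3) follows from (7), $1-w_i^2\ge u_i\ge1/q$ and $w_i\le e^{-1/q}$.

*Interpolation.* By (5), $\alpha\tau_i\le1/4$, so $|u_i^2-u_j^2|\ge\alpha|\tau_i-\tau_j|/2\ge\alpha\eta\tau/2$ for $i\ne j$. Since $1-w_iw_j\le u_i+u_j$,

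$$|b_j(w_i)|\ge\frac{|u_i^2-u_j^2|}{(u_i+u_j)^2}\ge\frac{\alpha\eta\tau/2}{16\alpha\tau}=\frac\eta{32}.$$

This gives the bound on $R$. $\square$

**Proof of Theorem 2** Put $\zeta=(\delta\epsilon)^2/(32k)$ and $p'=p/((k+1)(S+1))$. Throughout, $\delta/2\le\Delta\le2$. We maintain the following invariant before each stage, where $j$ is the number of triplets accepted so far:

$$j\le k,\qquad \sigma_{j+1}\le\bar\sigma+3\Delta,\qquad \|C'\|_F^2\le\sum_{i>j}\sigma_i^2+2j\zeta. \tag{8}$$

It holds initially because the first $\Delta$ is at least $1$.

*The deflated spectrum.* Let $\sigma_i'$ be the singular values of $C'$. Since $C-C'$ has rank at most $j$, Weyl's inequality gives $\sigma'_i\ge\sigma_{j+i}$ for all $i$. With (8), this gives $\sigma_i'^2\le\sigma_{j+i}^2+2k\zeta$, and so

$$\sigma_{j+i}\le\sigma_i'\le\sigma_{j+i}+\delta/4. \tag{9}$$

In particular $\|C'\|\le\min\{\lambda,2\}$, so Theorem 1 applies. The values $\sigma'_1,\dots,\sigma'_{k-j}$ are at least $3\delta/4$ apart, and every other eigenvalue of $A'$ is at most $\bar\sigma+\Delta/2$. Let $i^*\le k-j$ be the number of $\sigma_i'$ that are at least $\bar\sigma+\Delta$. Let $a_1,\dots,a_{i^*}$ be the corresponding unit eigenvectors of $A'$.

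*Good events.* For large $c$ we have $16q^{3/2}/(\Delta\sqrt{p'})\le e^m$. Thus, except with probability $p'$,

$$\|\hat y_l-y_l\|\le e^{-5m}\|r\|\le62^{-m}\|r\|\quad\text{for all }l .$$

A fixed coordinate of a uniform unit vector in $\mathbb R^d$ has magnitude below $t$ with probability at most $t\sqrt d$. The whitened $r$ is $B^{-1/2}$ times a standard Gaussian vector. Hence, except with probability $kp'$,

$$|a_i^\top r|\ge p'\|r\|/\sqrt{\kappa d}\quad\text{for all }i\le i^*.$$

Over all stages, the failure probability is at most $p$.

*A rational filter.* Fix $i\le i^*$ and define

$$F(x)=\prod_{h\le k-j,\ h\ne i}\frac{x-\sigma_h'}{\sigma_i'-\sigma_h'}\ \prod_{l=1}^m\frac{\lambda_l-\sigma_i'}{\lambda_l-x}=\sum_{l=1}^m\frac{c_l}{\lambda_l-x}.$$

The partial fraction expansion exists because $m\ge k$. At every eigenvalue of $A'$ and at every $\lambda_l\le13$, the first product has magnitude at most $\Lambda=(18/\delta)^k$. Also $0<\lambda_l-\sigma_i'\le5\Delta$.

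We have $F(\sigma_i')=1$, and $F$ vanishes at the other $\sigma_h'$ with $h\le k-j$. Every remaining eigenvalue is at most $\sigma_i'-\Delta/2$, so $|F|\le\Lambda(10/11)^m$ there. The poles have spacing $\Delta/m$, which gives

$$|c_l|\le\frac{\Lambda(5\Delta)^m}{(\Delta/m)^{m-1}(l-1)!\,(m-l)!}\le\Lambda\,\Delta\,5^m2^{m-1}\frac{m^m}{m!}\le28^m\Lambda .$$

Since $\sum_lc_ly_l=F(A')r$,

$$\Big\|\sum_lc_l\hat y_l-(a_i^\top r)a_i\Big\|\le\Lambda\Big[\Big(\frac{10}{11}\Big)^m+m\Big(\frac{28}{62}\Big)^m\Big]\|r\|\le2\Lambda\Big(\frac{10}{11}\Big)^m\|r\| .$$

The two parts of $\sqrt2a_i$ are the $i$-th left and right singular vectors of $C'$. Each is therefore within

$$\xi=3\Lambda(10/11)^m\sqrt{\kappa d}/p'$$

of the corresponding search space. For large $c$ we have $4\sqrt k\,\xi\le\zeta$.

*Ritz values.* Let $\Pi_x,\Pi_y$ project onto the search spaces, and let $P',Q'$ hold the top $i^*$ singular vectors of $C'$. Then $P'^\top\Pi_xC'\Pi_yQ'$ differs from $P'^\top C'Q'$ by at most $2\|C'\|\sqrt k\,\xi\le\zeta$. The Ritz values are the singular values of $\Pi_xC'\Pi_y$, so

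$$\hat\sigma_i\le\sigma'_i\ \text{ for all }i,\qquad \hat\sigma_i\ge\sigma_i'-\zeta\ \text{ for }i\le i^* .$$

The stage thus accepts $j'\le i^*$ triplets. Deflation lowers $\|C'\|_F^2$ by exactly $\sum_{i\le j'}\hat\sigma_i^2$, and (9) gives $\hat\sigma_i^2\ge\sigma_{j+i}^2-2\zeta$ for these $i$.

If $j'=i^*$, then $\sigma'_{j'+1}<\bar\sigma+\Delta$. Otherwise $\sigma'_{j'+1}\le\hat\sigma_{j'+1}+\zeta<\bar\sigma+\Delta+\zeta$. In both cases

$$\sigma_{j+j'+1}\le\bar\sigma+\tfrac32\Delta. \tag{10}$$

This proves (8) for the next stage. At the last stage, the right side of (10) is below $\sigma_k$, so exactly $k$ triplets have been accepted in total.

*Final error and cost.* Let $\Pi$ project onto the span of the accepted left vectors. Its rank is at most $k$, and $(I-\Pi)C=(I-\Pi)C'$. Expanding $\|\Pi C\|_F^2$ in the left singular vectors of $C$ and using (8) gives

$$(\sigma_k^2-\sigma_{k+1}^2)\,\|(I-\Pi)P\|_F^2\le\sum_{i\le k}\sigma_i^2-\|\Pi C\|_F^2\le2k\zeta=(\delta\epsilon/4)^2 .$$

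Since $\sigma_k^2-\sigma_{k+1}^2\ge\delta^2$, the span has dimension $k$ and the sine of its largest angle to $P$ is at most $\epsilon/4$. The other view is treated identically.

Finally, $q=\sqrt{2\bar\sigma/\Delta+8}+5m$. Summing $\lceil6mq\rceil$ over the $S+1=O(\log(1/\delta))$ stages gives $O(m/\sqrt\gamma+m^2\log(1/\delta))$. $\square$

**Proof of Theorem 3** We show that a round starting with $\sin\theta\le s\le\delta^2/64$ ends with $\sin\theta\le s'$, provided that its calls to Algorithm 1 succeed. Let $\Phi,\Psi$ be the Ritz bases, $\hat\Sigma=\Phi^\top C\Psi$ and $C'=C-\Phi\hat\Sigma\Psi^\top$.

*The shifts are admissible.* From $\hat\Sigma=(\Phi^\top P)\Sigma(Q^\top\Psi)+\Phi^\top C_\perp\Psi$ and interlacing,

$$\sigma_i-2s^2\le\hat\sigma_i\le\sigma_i .$$

The same decomposition of $C$ gives $\|C'\Psi\|=\|(I-\Phi\Phi^\top)C\Psi\|\le2s$, and likewise $\|C'^\top\Phi\|\le2s$. So $\|r_i\|\le3s$. Writing $C'=(I-\Phi\Phi^\top)C+\Phi\Phi^\top C'$, we obtain

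$$\|C'\|\le\sigma_{k+1}+3s\le\lambda .$$

Moreover $\hat\sigma_k-\lambda\ge\frac23\gamma\bar\sigma-2s^2\ge\frac12\gamma\bar\sigma\ge\frac\delta2$. Hence every index belongs to a group, and Theorem 1 applies.

*Quadratic convergence.* Let $Z_x,Z_y$ hold the two parts of the exact solutions $y_i$. They satisfy

$$Z_x\hat\Sigma=C'(\Psi+Z_y),\qquad Z_y\hat\Sigma=C'^\top(\Phi+Z_x).$$

For $z=\max\{\|Z_x\|,\|Z_y\|\}$ this gives $\hat\sigma_kz\le2s+\lambda z$, so $z\le4s/\delta$. With $\tilde\Phi=\Phi+Z_x$ and $\tilde\Psi=\Psi+Z_y$, the equations become

$$\tilde\Phi\hat\Sigma=C\tilde\Psi-\Phi\hat\Sigma\Psi^\top Z_y,\qquad \tilde\Psi\hat\Sigma=C^\top\tilde\Phi-\Psi\hat\Sigma\Phi^\top Z_x .$$

Let $h=\max\{\|(I-PP^\top)\tilde\Phi\|,\|(I-QQ^\top)\tilde\Psi\|\}$. Applying the two projectors yields $\hat\sigma_kh\le\sigma_{k+1}h+sz$. Thus

$$h\le8s^2/\delta^2\le s'/4 .$$

The computed blocks differ from $\tilde\Phi,\tilde\Psi$ by at most $s'/4$. Their components orthogonal to $P,Q$ therefore have norm at most $s'/2$. Their smallest singular values are at least $1-z-s'/4\ge1/2$. Hence $\sin\theta\le s'$.

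The quantity $32s/\delta^2$ starts at $1/2$ and is squared in every round but the last. So there are at most $J$ rounds and $kJ$ calls, and all succeed with probability at least $1-p$. At termination $\sin\theta\le\epsilon/2$, which implies $\tan\theta\le\epsilon$.

*Cost.* In a nonempty group, $\Delta\le1$ and the shifts are at least $\delta/2$ apart. Thus $R\le3sk(64/\delta)^k$. A group with index $l$ and size $m_l$ has

$$q\le2^{-l}\sqrt{16/(3\gamma)}+5m_l ,$$

so the values of $q$ in one round sum to at most $5(k+\gamma^{-1/2})$. By (3), each call takes

$$T\le q\Big(\log\frac s{s'}+O\Big(k\log\frac1\delta+\log\frac Jp\Big)\Big)$$

iterations. The terms $\log(s/s')$ telescope over the rounds to at most $\log(1/\epsilon)$, which proves the bound.

Separation among $\sigma_1,\dots,\sigma_k$ was used only to keep the shifts within a call apart. Under the weaker assumption, this still holds within each residue class modulo $\mu$. The values of $q$ then sum to at most $5(k+\mu/\sqrt\gamma)$. $\square$

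**Proof of Theorem 4** We give two reductions to Lemma 1 below. Let $O$ be a Haar-random orthogonal $D\times D$ matrix. Put $H=I-\rho O$ with $0<\rho<1$, so its singular values lie in $[1-\rho,1+\rho]$. Let $E_m$ hold the first $m$ columns of $I_D$.

We absorb $1/\sqrt n$ into the data. If centered rows are required, append the negative of every sample and rescale. In both constructions, a product with the data needs at most one product with $O$ or $O^\top$.

*The term $k\sqrt\kappa$.* Take $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and

$$X^\top=\begin{pmatrix}H\\0\end{pmatrix},\qquad Y^\top=\begin{pmatrix}E_k\Sigma\\(I-\Sigma^2)^{1/2}\end{pmatrix}.$$

Then $C_{xx}=H^\top H$, $C_{yy}=I$, the nonzero correlations are $\sigma_1,\dots,\sigma_k$, and $(U,V)=(H^{-1}E_k,I)$. Append a known, decoupled pair of unit-variance features with correlation $\sigma_{k+1}$. The condition number is at most $\kappa$.

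Choose $j$ with $\rho^j\le\sin\theta_0$. The start $\Psi_0=V$, $\Phi_0=\sum_{i<j}(\rho O)^iE_k$ is admissible because $\|H\Phi_0-E_k\|=\rho^j$. It costs at most $kj$ products.

Given a successful output $\Phi$, compute $X^\top\Phi$ with $k$ more products and project the known matrix $X^\top U$ onto its range. The coefficient matrix $W$ of this projection satisfies $\|\Phi W-U\|\le\epsilon/(1-\rho)$. Letting $D\to\infty$, Lemma 1 gives

$$N(\epsilon)\ge\frac{k\log(1/\epsilon)}{\log(1/\rho)}-O(1),$$

where the last term is independent of $\epsilon$. For $\kappa\ge2$ we have $\log(1/\rho)=O(\kappa^{-1/2})$.

*The term $\mu\sqrt{\kappa/\gamma}$.* If $\gamma>1/48$, then $\mu/\sqrt\gamma\le7k$ and the first bound suffices. Otherwise set

$$1-\rho=\sqrt{\frac{12\gamma}{\kappa-1}}\le\frac12,\qquad a^2=\frac{\kappa-1}4,\qquad \eta=\frac{(1-\rho)\sin\theta_0}{\sqrt\kappa},\qquad G=(\eta E_\mu,\ -H).$$

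The spectrum of $GG^\top=\eta^2E_\mu E_\mu^\top+HH^\top$ lies in $[(1-\rho)^2,4]$. Take

$$X^\top=\begin{pmatrix}\sigma_kI\\ \sqrt{1-\sigma_k^2}\,I\\ aG\end{pmatrix},\qquad Y^\top=\begin{pmatrix}I\\0\\0\end{pmatrix}.$$

Then $C_{xx}=I+a^2G^\top G\preceq\kappa I$, $C_{yy}=I$ and $C_{xy}=\sigma_kI$. The correlation $\sigma_k$ has multiplicity $\mu$, and its canonical subspace in both views is

$$\ker G=\{(v;Zv):v\in\mathbb R^\mu\},\qquad Z=\eta H^{-1}E_\mu .$$

All other correlations are at most $\sigma_k/\sqrt{1+3\gamma}\le\sigma_{k+1}$. Append known, decoupled unit-variance pairs with correlations $\sigma_1,\dots,\sigma_{k-\mu}$ and $\sigma_{k+1}$.

Since $\sqrt\kappa\|Z\|\le\sin\theta_0$, an admissible start in both views consists of the first $\mu$ coordinates and the first $k-\mu$ appended ones. The orthogonal projector onto $V$ has blocks $\Pi_{11}=(I+Z^\top Z)^{-1}\succeq I/2$ and $\Pi_{21}=Z\Pi_{11}$. A successful output determines this projector to within $\epsilon$. For small $\epsilon$, it therefore determines $Z=\Pi_{21}\Pi_{11}^{-1}$ to within $O(\epsilon)$. Lemma 1 gives

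$$N(\epsilon)\ge\frac{\mu\log(1/\epsilon)}{\log(1/\rho)}-O(1),\qquad \log(1/\rho)=O\big(\sqrt{\gamma/\kappa}\big).$$

The larger of the two bounds is at least their average, which proves the theorem. $\square$

**Lemma 1** *Fix $\rho\in(0,1)$ and positive integers $m,N$, and let $\varepsilon=\rho(1-\rho)\rho^{N/m}/4$. Suppose that a randomized algorithm makes $N$ products with $O$ or $O^\top$ and returns $\hat Z$. As $D\to\infty$, uniformly over algorithms,*

$$\Pr\big[\|\hat Z-(I-\rho O)^{-1}E_m\|\le\varepsilon\big]\le\tfrac12+o(1).$$

**Proof** By conditioning on its random bits, take the algorithm to be deterministic. After $t$ queries, $O$ is known on the span of the queries to $O$ and the answers from $O^\top$. Let $\Pi_t$ project onto the orthogonal complement of this span, and let $O_t=O(I-\Pi_t)$.

Subtracting known components and replacing redundant queries, we may assume that each query is a unit vector in $\ker O_t$ for a product with $O$, or in $\ker O_t^\top$ for a product with $O^\top$. By invariance of Haar measure, conditionally on the history, $O-O_t$ is a uniformly random isometry from $\ker O_t$ onto $\ker O_t^\top$. Define

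$$Z_t=(I-\rho O_t)^{-1}E_m,\qquad W_t=\Pi_tZ_t .$$

Both have norm at most $1/(1-\rho)$.

Let $v$ be the next query and $a$ its answer. Let $\mathcal K$ be spanned by $v$, the columns of $E_m$, and all earlier queries and answers. It has dimension at most $m+2N$ and contains the columns of $Z_t$ and $W_t$. The answer $a$ is uniform on the unit sphere of a subspace of dimension $D-t$. Its projection onto $\mathcal K$ thus has expected squared norm at most $(m+2N)/(D-N)$. With probability $1-o(1)$, all $N$ such projections are $o(1)$. We work on this event.

For a query to $O^\top$, we have $O_{t+1}=O_t+va^\top$ and $\Pi_{t+1}=\Pi_t-aa^\top$. Since $a^\top Z_t=o(1)$, we get $Z_{t+1}=Z_t+o(1)$ and $W_{t+1}=W_t+o(1)$.

For a query to $O$, we have $O_{t+1}=O_t+av^\top$ and $\Pi_{t+1}=\Pi_t-vv^\top$. Since $O_{t+1}a=o(1)$, multiplying by $I-\rho O_{t+1}$ verifies that $Z_{t+1}=Z_t+\rho av^\top Z_t+o(1)$. Hence

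$$W_{t+1}=(I-vv^\top)W_t+\rho av^\top W_t+o(1),$$

$$W_{t+1}^\top W_{t+1}=W_t^\top\big(I-(1-\rho^2)vv^\top\big)W_t+o(1).$$

In both cases, the matrix determinant lemma gives

$$\det(W_{t+1}^\top W_{t+1})\ge\rho^2\det(W_t^\top W_t)-o(1).$$

Since $W_0=E_m$, it follows that $\|W_N\|>\rho^{N/m}/2$ for large $D$.

Given the history, the matrices $O^\pm=O_N\pm(O-O_N)$ have the same law and produce the same output. Suppose that $\hat Z$ is $\varepsilon$-accurate for both. Then both residuals $(I-\rho O^\pm)\hat Z-E_m$ have norm at most $2\varepsilon$. Their average and half-difference give

$$\|\hat Z-Z_N\|\le\frac{2\varepsilon}{1-\rho},\qquad \|\Pi_N\hat Z\|\le\frac{2\varepsilon}\rho .$$

Thus $\|W_N\|\le2\varepsilon/(\rho(1-\rho))=\rho^{N/m}/2$, a contradiction. At most one sign succeeds, so the conditional probability of success is at most $1/2$. $\square$
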